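# Minimax Computational Trade-Off of Inexact Proximal Methods with Free Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the smallest cost at which a composite convex functional can be minimized to accuracy $\rho$ when its proximity operator is available only through an iterative solver. Machart, Anthoine and Baldassarre optimized the iteration counts of two fixed schemes. For a solver with error $A/l^\alpha$ after $l$ iterations, their best strategy has a cost of order $\rho^{-1/2-2/\alpha}$. We optimize over all algorithms and also let them choose the proximal step. The optimal cost has four regimes, according to how the error of the solver depends on the step. For constrained problems, with no additional assumption on the solver, it is $\rho^{-1/2-1/(2\alpha)}$ if $\alpha\ge1$ and $\rho^{-1}$ if $\alpha\le1$. A deterministic method attains this cost, and no randomized method improves on it.

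## 1 Introduction

Many problems in learning and signal processing take the form

$$\min_{x\in\mathbb R^n} f(x):=g(x)+h(x),\tag{1}$$

with $g$ convex, $\nabla g$ $L$-Lipschitz, and $h$ proper, closed and convex. When the proximity operator of $h$ has no closed form, proximal-gradient methods approximate it in an inner loop, which often dominates the running time.

Machart, Anthoine and Baldassarre [14] asked how the work should be divided between the two loops. They minimized the total cost under the constraint that the error bounds of Schmidt, Le Roux and Bach [19] stay below a target. Van Dessel and Glineur [21] extended this program to other methods and cost models. Both works tune a given algorithm against a given bound.

Lower costs are known in neighbouring settings. Errors accumulate more slowly if the solver certifies a duality gap [22, 5]. Sliding methods [11, 12] use long proximal steps, but rely on certificates or on the internal inequalities of a particular solver. For gradients of tunable accuracy, Paing and Jacot [17] reduce the cost by multilevel randomization. Their lower bound is tight only when accuracy is very expensive, which corresponds to $\alpha<1$ here.

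In this paper the solver is a black box that guarantees only an objective value, as in [14]. Our main contribution is the optimal cost among all algorithms, with the proximal step as a third parameter beside the two iteration counts. Long steps save a polynomial factor whenever the error of the solver grows like a power less than one of the step. This always holds for constraints.

Section 2 recalls the known costs and Section 3 defines the problem. Section 4 states the results and describes an optimal strategy. Complete proofs are in the appendix.

## 2 Setting

### 2.1 Inexact Proximal Steps

Let $x^*$ minimize (1), let $f^*=f(x^*)$, and suppose that $\|x_0-x^*\|\le R$. For a target accuracy $\rho$, put

$$K=\sqrt{LR^2/\rho}.$$

The proximal problem with center $\zeta$ and step $\eta$ is the minimization of

$$\Phi_{\zeta,\eta}(x)=h(x)+\frac1{2\eta}\|x-\zeta\|^2 .$$

The *error* of a point $p$ is $\Phi_{\zeta,\eta}(p)-\min\Phi_{\zeta,\eta}$.

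### 2.2 Known Rates and Costs

For the accelerated scheme with step $1/L$ and errors $\epsilon_i$, the analysis of [14] rests on the following consequence of [19]:

$$f(x_k)-f^*\le\frac{2L}{(k+1)^2}\Big(R+3\sum_{i=1}^k i\sqrt{2\epsilon_i/L}\Big)^2 .$$

The best choice takes $k$ of order $K$ and errors of order $\rho/K^2$. With $\epsilon_i=A/l_i^\alpha$, the number of inner iterations in [14, Proposition 5] is thus of order

$$K\,(AK^2/\rho)^{1/\alpha}.\tag{2}$$

The basic scheme costs more. Under the stronger assumption that $A/l^\alpha$ bounds a duality gap, the bounds of [22, 5] give $K(AK/\rho)^{1/\alpha}$. We use these results only for comparison.

## 3 Defining the Problem

### 3.1 Parameterizing the Error

A *call* $(\zeta,\eta,l)$, with $\eta\ge1/L$ and $l\in\mathbb N^*$, runs $l$ inner iterations. It returns a point whose error is at most

$$\epsilon(\eta,l)=\frac{A(L\eta)^\beta}{l^\alpha}\quad\text{(sublinear rate)}\qquad\text{or}\qquad \epsilon(\eta,l)=A(L\eta)^\beta(1-\gamma)^l\quad\text{(linear rate)}.\tag{3}$$

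Here $A,\alpha>0$, $\gamma\in(0,1)$ and $\beta\in[-1,1]$. A *solver* is any rule with this property. Its answer may depend on the earlier calls. At $\eta=1/L$, (3) is the model used in the main results of [14].

The exponent $\beta$ is often determined by the problem.

- If $h$ is the indicator of a set, then $\Phi_{\zeta,\eta}=\Phi_{\zeta,1/L}/(L\eta)$. A solver for the step $1/L$ is automatically a solver for all steps, with $\beta=-1$.
- If $h$ is positively homogeneous, as total variation is, then $\Phi_{\zeta,\eta}(sx)=s\,\Phi_{\zeta/s,1/L}(x)$ for $s=L\eta$. All steps are again available, with $\beta=1$.
- Bounds that do not use the curvature of the quadratic term, such as those of primal composite methods on a bounded domain, give $\beta=0$.

We consider three scenarios.

1. **Free step:** $h$ is arbitrary and all steps $\eta\ge1/L$ are allowed.
2. **Constraints:** $h$ is an indicator and the solver is given for $\eta=1/L$.
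3. **Fixed step:** $h$ is arbitrary and only $\eta=1/L$ is allowed.

### 3.2 The Minimax Cost

An algorithm knows $x_0,L,R,\rho$ and the parameters of (3). It accesses $g$ through gradient evaluations, at cost $C_{\rm out}$ each. It accesses $h$ only through calls, at cost $C_{\rm in}$ per inner iteration. It may be adaptive and randomized, and its query points are unrestricted.

The algorithm is *$\rho$-accurate* if its output satisfies $\mathbb E f(\hat x)-f^*\le\rho$ for every dimension, every instance of the scenario and every solver. We study

$$C^*(\rho)=\inf_{\rho\text{-accurate algorithms}}\ \ \sup_{\text{instances, solvers}}\ \mathbb E\Big[C_{\rm in}\sum_{\text{calls}}l+C_{\rm out}\cdot\#\text{gradients}\Big].$$

## 4 Results

### 4.1 Optimal Costs

Let

$$N_{\alpha,\beta}=\begin{cases}(A/\rho)^{1/|\beta|}&\text{if }\beta<-\alpha,\\[2pt] K\,(AK^\beta/\rho)^{1/\alpha}&\text{if }-\alpha\le\beta<\alpha,\\[2pt] K^2(A/\rho)^{1/\alpha}(\ln K)^{1+1/\alpha}&\text{if }\beta=\alpha,\\[2pt] (AK^{2\beta}/\rho)^{1/\alpha}&\text{if }\beta>\alpha.\end{cases}\tag{4}$$

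We assume $K\ge72$. The symbols $\asymp$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\alpha$ and $\beta$.

**Proposition 1 (Free step, sublinear in).** *For all $\alpha>0$ and $\beta\in[-1,1]$,*

$$C^*(\rho)\asymp C_{\rm out}K+C_{\rm in}(K+N_{\alpha,\beta}).$$

*If $\beta<0$, a deterministic algorithm is $\rho$-accurate with $O(K)$ gradients and $O(K\ln K+N_{\alpha,\beta})$ inner iterations.*

**Proposition 2 (Constraints, sublinear in).** *Let $\bar\alpha=\max(\alpha,1)$. Then*

$$C^*(\rho)\asymp C_{\rm out}K+C_{\rm in}K\Big(1+\Big(\frac{AK}{LR^2}\Big)^{1/\bar\alpha}\Big).$$

*As $\rho\to0$, a deterministic algorithm attains this order.*

**Proposition 3 (Fixed step, sublinear in).** *We have $C^*(\rho)\asymp C_{\rm out}K+C_{\rm in}(K+N_{\alpha,1})$.*

**Proposition 4 (Linear in).** *In all three scenarios, once $K$ exceeds a threshold depending on $\gamma$ and $A/(LR^2)$,*

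$$C^*(\rho)\asymp C_{\rm out}K+C_{\rm in}\frac{K\ln K}{\ln(1/(1-\gamma))}.$$

### 4.2 An Optimal Strategy

Let $k=\lceil5K\rceil$ and $J=\lceil\log_2k\rceil$. Choose positive weights $\pi_0,\dots,\pi_J$ with sum $1$, and put

$$a_i=\frac i{4L},\qquad S_i=\frac{i(i+1)}{8L},\qquad \eta_i=\frac{i+1}{2L},\qquad E_i=\frac{LR^2}{34\,k\,i}.$$

> **Algorithm 1.** Set $z_0=x_0$. For $i=1,\dots,k$:
>
> 1. Set $y=(S_{i-1}x_{i-1}+a_iz_{i-1})/S_i$ and $\zeta_0=z_{i-1}-\eta_i\nabla g(y)$.
> 2. Draw $T\in\{0,\dots,J\}$, independently of the past, with $\mathbb P(T\ge j)=2^{-j}$.
> 3. For $j=0,\dots,T$, obtain a point $p_j$ with error at most $\pi_jE_i$ for the center $\zeta_j$ and the step $2^j\eta_i$. Set
> $$w_j=\frac{\zeta_j-p_j}{2^j\eta_i},\qquad \zeta_{j+1}=p_0+2^{j+1}\eta_iw_j .$$
> 4. Set $\hat w=w_0+\sum_{j=1}^T2^j(w_j-w_{j-1})$.
> 5. Set $x_i=(S_{i-1}x_{i-1}+a_ip_0)/S_i$ and $z_i=z_{i-1}-a_i(\nabla g(y)+\hat w)$.

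The *deterministic variant* takes $T=J$ and $\hat w=w_J$.

The *fixed-step variant* uses the center $\zeta=y-\nabla g(y)/L$ and the step $1/L$ at every level $j$. It requires an error at most $\pi_jE_i/(2^jL\eta_i)$, and sets $w_j=L(\zeta-p_j)$ and $x_i=p_0$.

**Proposition 5.** *Algorithm 1 and both variants satisfy $\mathbb Ef(x_k)-f^*\le22LR^2/k^2\le\rho$.*

*Sketch of proof of Propositions 1–5 (see the appendix for details).* A small error does not make $w_0$ an approximate subgradient of $h$ at $p_0$. Step 3 repairs $w_0$ by running an inexact proximal point method on the Fenchel–Young gap at $p_0$. Its errors add up linearly, and its corrections shrink fast enough for level $j$ to be sampled with probability $2^{-j}$.

For the lower bounds, we hide a chain of keys in $h$, each among many decoys. An inaccurate call can be answered with decoys alone, and an accurate call reveals at most one key. ∎

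**Remark 1 (Origin of the tools).** The long-step outer loop comes from [3, 20] and is the one used for sliding [11, 12]. The update of $z_i$ follows [16]. Step 4 is the randomized telescoping sum of [8, 18], applied to proximal points in [2, 6]. Step 3 resembles the recursive regularization of [1], transposed to the dual. Chains that alternate between two functions appear in [23]. Sparse answers underlie the lower bounds of [10, 7], and [7] also hides a target vertex among others.

### 4.3 Comments and Interpretation

**Size of the gain.** The table gives the order of the number of inner iterations as $\rho\to0$. The last three rows are optimal.

| | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| Best strategy of [14], see (2) | $\rho^{-9/2}$ | $\rho^{-5/2}$ | $\rho^{-3/2}$ |
| Step $1/L$ with certified duality gaps [22, 5] | $\rho^{-7/2}$ | $\rho^{-2}$ | $\rho^{-5/4}$ |
| Fixed step, or $\beta=1$ | $\rho^{-4}$ | $\rho^{-2}\ln^2(1/\rho)$ | $\rho^{-5/4}$ |
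| $\beta=0$ | $\rho^{-5/2}$ | $\rho^{-3/2}$ | $\rho^{-1}$ |
| Constraints, or $\beta=-1$ | $\rho^{-1}$ | $\rho^{-1}$ | $\rho^{-3/4}$ |

**Proximal calls versus inexact gradients.** The upper bounds of the third row are those of [17] for inexact gradients, with cost exponent $2/\alpha$. Proposition 3 carries them over to composite problems and proves them optimal there for every $\alpha$, including the logarithm. Propositions 1 and 2 go polynomially below this row for every $\beta<1$.

**Relation to sliding.** Frank–Wolfe iterations on a set of diameter $D$ have $\alpha=1$ and $A\asymp LD^2$. Proposition 2 then recovers the $LD^2/\rho$ count of [12] without using certificates. The same order in $\rho$ holds for arbitrarily small $\alpha$. This agrees with the observation in [9] that a coarse projection of a distant point performs a linear minimization.

**Constant numbers of inner iterations.** In the appendix, the number of inner iterations at level $j$ is chosen independently of $i$. The main qualitative conclusion of [14] therefore survives the minimization over all algorithms. Proposition 4 also shows that the logarithm in the known costs for linear solvers [14, 13] cannot be removed under assumption (3) alone.

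### 4.4 On the Scope of the Results

Like the strategies of [14], Algorithm 1 needs $R$ and the parameters of the solver. For $\beta\ge0$ and in the fixed-step scenario, the optimal guarantees hold in expectation. We do not determine the optimal deterministic cost in those cases.

The lower bounds use a large dimension. They do not cover methods that evaluate $h$ or exploit the internal structure of the solver. We also do not claim them for the subclass of positively homogeneous $h$.

## 5 Conclusion and future work

We have found the optimal cost of composite minimization with a black-box inner solver, for sublinear and linear inner rates. The dependence of the error on the step decides which regime applies, and it is most favourable for constraints. Natural next steps are an adaptive version of Algorithm 1, in the spirit of the SIP heuristic of [14], and a numerical study, which we have not carried out.

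## 6 Appendix

### Proof of Proposition 5

Fix an outer iteration $i$ and condition on the past. Write $a,\eta,E,z$ for $a_i,\eta_i,E_i,z_{i-1}$, and let $\epsilon_j=\pi_jE$. Note that

$$S_i=S_{i-1}+a=La\eta,\qquad a\le\eta/2,\qquad aE=R^2/(136k).$$

The solver sees only the calls. We may therefore define $p_j$ and $w_j$ for all $j\le J$ as the values obtained when $T=J$, and these values do not depend on $T$.

Let $\bar p_j$ be the exact solution at level $j$. Define $\bar w_j\in\partial h(\bar p_j)$ like $w_j$, with $\bar p_j$ in place of $p_j$. By strong convexity of the proximal objective, in every variant,

$$2^j\eta\,\|w_j-\bar w_j\|^2\le2\epsilon_j .\tag{5}$$

**The corrections.** Let $d_j=w_j-w_{j-1}$. We claim that

$$\sum_{j=1}^J2^j\eta\|d_j\|^2\le16E.\tag{6}$$

In the fixed-step variant all the $\bar w_j$ coincide. Then (5) bounds the $j$-th term by $4\epsilon_j+8\epsilon_{j-1}$, and (6) follows.

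For the other two versions, consider the Fenchel–Young gap

$$F(w)=h(p_0)+h^*(w)-\langle w,p_0\rangle\ge0 .$$

The error of $p_0$ equals $F(\bar w_0)+\|p_0-\bar p_0\|^2/(2\eta)$, so $F(\bar w_0)\le\epsilon_0$. For $j\ge1$, the inclusion $\bar p_j\in\partial h^*(\bar w_j)$ reads

$$0\in\partial F(\bar w_j)+2^j\eta(\bar w_j-w_{j-1}).$$

Thus $\bar w_j$ minimizes $F(w)+2^{j-1}\eta\|w-w_{j-1}\|^2$. Comparing with $w=\bar w_{j-1}$ and using (5), we get

$$F(\bar w_j)+2^{j-1}\eta\|\bar w_j-w_{j-1}\|^2\le F(\bar w_{j-1})+2\epsilon_{j-1}.$$

Summing over $j$ gives

$$F(\bar w_J)+\sum_{j=1}^J2^{j-1}\eta\|\bar w_j-w_{j-1}\|^2\le3E.\tag{7}$$

Since $\|d_j\|^2\le2\|\bar w_j-w_{j-1}\|^2+2\|w_j-\bar w_j\|^2$, (6) follows from (5) and (7).

**The estimator.** We have $\mathbb E\hat w=w_J$. By (5) and $2^J\ge k$,

$$\|w_J-\bar w_J\|^2\le 2E/(k\eta).\tag{8}$$

By Cauchy–Schwarz and (6), $\|w_J-w_0\|^2\le16E/\eta$. Hence $\|\bar w_J-w_0\|^2\le30E/\eta$.

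The matrix $(2^{-|j-j'|/2})_{j,j'}$ has row sums less than $6$. In the randomized versions it follows that

$$\mathbb E\|\hat w-w_0\|^2=\sum_{j,j'=1}^J2^{\min(j,j')}\langle d_j,d_{j'}\rangle\le6\sum_{j=1}^J2^j\|d_j\|^2\le96E/\eta .$$

This bounds the variance of $\hat w$, which is zero in the deterministic variant. In all cases,

$$\mathbb E\|\hat w-\bar w_J\|^2\le98E/\eta.\tag{9}$$

**One outer step.** Let $v=\nabla g(y)+\bar w_J$ and $G_i=S_i(f(x_i)-f^*)$, with $G_0=0$. We claim that

$$G_i\le G_{i-1}+a\langle v,z-x^*\rangle-\frac{a\eta}2\|v\|^2+18aE.\tag{10}$$

Let $\ell$ be the linearization of $g$ at $y$. With long steps, $x_i-y=a(p_0-z)/S_i$, so smoothness and convexity give

$$G_i\le G_{i-1}+a\Big(\ell(p_0)+h(p_0)-f^*+\frac{\|p_0-z\|^2}{2\eta}\Big).$$

By (7) and the Fenchel–Young inequality at $x^*$,

$$\ell(p_0)+h(p_0)-f^*\le\langle v,p_0-x^*\rangle+3E.$$

Moreover $p_0-z+\eta v=\eta(\bar w_J-w_0)$, so

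$$\langle v,p_0-z\rangle+\frac{\|p_0-z\|^2}{2\eta}=\frac\eta2\|\bar w_J-w_0\|^2-\frac\eta2\|v\|^2\le15E-\frac\eta2\|v\|^2 .$$

These three relations prove (10).

In the fixed-step variant, $v=L(y-\bar p_0)$ is a subgradient of $\ell+h$ at $\bar p_0$. For every $u$,

$$f(p_0)\le\ell(\bar p_0)+h(\bar p_0)+\frac L2\|\bar p_0-y\|^2+\frac E{L\eta}\le f(u)+\langle v,y-u\rangle-\frac{\|v\|^2}{2L}+\frac E{L\eta}.$$

Taking $u=(S_{i-1}x_{i-1}+ax^*)/S_i$ and multiplying by $S_i=La\eta$ gives (10) again.

**Summation.** Let $V_i=G_i+\frac12\|z_i-x^*\|^2$. Expand $\|z_i-x^*\|^2$ and use

$$\frac{a^2}2\|\nabla g(y)+\hat w\|^2\le\frac{a\eta}2\|v\|^2+a^2\|\hat w-\bar w_J\|^2 .$$

With (9) and (10), this yields

$$\mathbb E[V_i\mid\text{past}]\le V_{i-1}+a\langle\bar w_J-w_J,z-x^*\rangle+67aE.$$

By (8), the middle term is at most $\|z-x^*\|^2/(2k)+aE/2$. Therefore

$$\mathbb EV_i\le(1+1/k)\,\mathbb EV_{i-1}+R^2/(2k).$$

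Since $V_0\le R^2/2$, we get $\mathbb EV_k\le eR^2$. Dividing by $S_k\ge k^2/(8L)$ completes the proof. ∎

### Proof of the upper bounds in Propositions 1–4

The algorithm evaluates $k=O(K)$ gradients. Constraints are a case of the free-step scenario with $\beta=-1$. The fixed-step variant needs the same numbers of inner iterations as Algorithm 1 with $\beta=1$. It therefore suffices to count inner iterations with free steps.

For $1\le i\le k$ we have $i((i+1)/2)^\beta\le2k^{1+\beta}$. Hence

$$\frac{A(L\eta_i)^\beta}{E_i}\le B:=\frac{68Ak^{2+\beta}}{LR^2}\asymp\frac{AK^\beta}\rho .$$

**Sublinear rate, $\beta\ge-\alpha$.** At level $j$ it is enough to run $l_j=\lceil(B2^{j\beta}/\pi_j)^{1/\alpha}\rceil$ iterations. Take

$$\pi_j=q^j/\Sigma,\qquad \Sigma=\sum_{j=0}^Jq^j,\qquad q=2^{(\beta-\alpha)/(1+\alpha)}.$$

The expected total is

$$k\sum_{j=0}^J2^{-j}l_j\le k\big(2+B^{1/\alpha}\Sigma^{1+1/\alpha}\big).$$

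The sum $\Sigma$ is of order $1$, $\ln K$ or $K^{(\beta-\alpha)/(1+\alpha)}$ when $\beta<\alpha$, $\beta=\alpha$ or $\beta>\alpha$ respectively. This gives the last three cases of (4).

For the deterministic variant with $\beta<0$, take instead $q=2^{\beta/(1+\alpha)}<1$. The total is at most

$$k(J+1+B^{1/\alpha}\Sigma^{1+1/\alpha})=O(K\ln K+N_{\alpha,\beta}),$$

and the second term dominates as $\rho\to0$.

**Sublinear rate, $\beta<-\alpha$.** We build a faster solver from calls with one inner iteration each, by a generalized conditional gradient method (compare [4]).

To minimize $\Phi=\Phi_{\zeta,\tau}$, start from $\xi_0=\zeta$. For $t=1,\dots,l$, put $s_t=2/(t+1)$. Let $u_t$ be the answer to the call

$$\big(\xi_{t-1}-(\xi_{t-1}-\zeta)/s_t,\ \ \tau/s_t,\ \ 1\big),$$

and set $\xi_t=(1-s_t)\xi_{t-1}+s_tu_t$. For $t\ge2$, the objective of this call equals, up to a constant,

$$\psi(u)=h(u)-h(\xi_{t-1})+\frac1\tau\langle\xi_{t-1}-\zeta,u-\xi_{t-1}\rangle+\frac{s_t}{2\tau}\|u-\xi_{t-1}\|^2 .$$

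Convexity of $h$ gives $\Phi(\xi_t)\le\Phi(\xi_{t-1})+s_t\psi(u_t)$. Since $s_t\le1$, we also have $\psi\le\Phi-\Phi(\xi_{t-1})$. The error $\delta_t$ of $\xi_t$ thus satisfies

$$\delta_t\le(1-s_t)\delta_{t-1}+s_t\,\epsilon(\tau/s_t,1),\qquad \delta_1\le\epsilon(\tau,1).$$

Multiplying by $t(t+1)$ and summing, we obtain

$$\delta_l\le\frac{2A(L\tau)^\beta}{l(l+1)}\sum_{t=1}^lt\Big(\frac{t+1}2\Big)^\beta\le\frac{4A(L\tau)^\beta}{l^{|\beta|}}.$$

This is a solver with parameters $(4A,|\beta|,\beta)$. Applying the previous case to it gives the first line of (4).

**Linear rate.** Take $\pi_j=1/(J+1)$. For large $K$, the ratio $B2^{j\beta}/\pi_j$ is at most a fixed power of $K$. Each call then needs $O(\ln K/\ln(1/(1-\gamma)))$ iterations, and the expected number of calls is at most $2k$. ∎

### A family of hard instances

The notation of the two preceding proofs is not used from here on.

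Fix an integer $m\ge2$, a number $r>0$ and a number $\lambda\in(0,\infty]$. Let $\theta=1/(8m)$. The integers $M\ge\theta^{-2}$, $S$ and $d$ will be chosen large. Put

$$D=r\sqrt M,\qquad\Omega=\{\pm e_1,\dots,\pm e_d\},\qquad P=\{a\in\mathbb R^d:\|a\|_1\le r\}.$$

A *chain* consists of $m$ links. Link $j$ has $M+1$ *secrets*: a key $v_j$ and decoys $u_{j1},\dots,u_{jM}$. All secrets are independent and uniform on $\Omega$. The chain is *regular* if the secrets of each link lie on distinct coordinate axes.

The *generators* of link $j$ are $rv_j$, the vectors $Du_{ji}$, and the *neutral* vectors $\pm De_t$ for all axes $t$ that carry no secret of this link. Let $B_j$ be their convex hull, and let

$$\phi_j(b)=\frac1r\Big\langle b,\ v_j+M^{-1/2}\sum_iu_{ji}\Big\rangle .$$

In a regular chain, $\phi_j$ has norm $\sqrt2/r$. It equals $0$ on the neutral generators and $1$ on the others.

The variable is $x=(a_j,b_j)_{j\le m}\in\mathbb R^{2md}$. With $v_0=e_1$ and $b_0=rv_0$, define

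$$g(x)=\frac L4\sum_{j=1}^m\|a_j-b_{j-1}\|^2,\qquad h(x)=\sum_{j=1}^mh_j(a_j,b_j),$$

where

$$h_j(a,b)=\lambda\big(\langle a,v_{j-1}\rangle/r-\phi_j(b)-\theta\big)_+\ \text{ on }P\times B_j,\qquad h_j=+\infty\ \text{ elsewhere}.$$

We use the convention $\infty\cdot0=0$, so that $h$ is an indicator when $\lambda=\infty$. The gradient of $g$ is $L$-Lipschitz and does not depend on the secrets.

Call $x$ *successful* if $a_m\in P$ and $\langle a_m,v_{m-1}\rangle>\theta r$.

**Lemma 1.** *For a regular chain, $f^*=0$ is attained at a point of squared norm $2mr^2$. Every unsuccessful $x$ has $f(x)\ge\min\{\lambda/4,\ Lr^2/(32m)\}$.*

*Proof.* The point with $a_j=rv_{j-1}$ and $b_j=rv_j$ has $f=0$.

Now let $f(x)$ be finite. Put $s_j=\langle a_j,v_{j-1}\rangle/r$ and $\delta_j=\|a_j-b_{j-1}\|/r$. Then $1\le s_1+\delta_1$. For $j<m$, we have $\phi_j(a_{j+1})\le s_{j+1}+M^{-1/2}$ because $a_{j+1}\in P$. Hence

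$$s_j\le\phi_j(b_j)+\theta+h_j/\lambda\le s_{j+1}+2\theta+h_j/\lambda+\sqrt2\,\delta_{j+1}.$$

If $s_m\le\theta$, summation and Cauchy–Schwarz give

$$\frac34\le \frac{h(x)}\lambda+\sqrt{\frac{8m\,g(x)}{Lr^2}}.$$

So $h(x)\ge\lambda/4$ or $g(x)\ge Lr^2/(32m)$. ∎

We assign to each call an *effort* $\mu\in[0,1]$, which depends only on $(\eta,l)$, and we put

$$\Delta(0)=\min\{\lambda,\ \eta\lambda^2/r^2\},\qquad\Delta(\mu)=\frac{r^2}{\eta\mu}\ \ (0<\mu<1),\qquad\Delta(1)=0 .$$

**Lemma 2.** *Fix an integer $\bar n\geq 0$ and numbers $\mu_0,\xi,\delta>0$. Suppose that all nonzero efforts are at least $\mu_0$. There are $M,S,d$ and a rule for answering calls such that, for every algorithm making at most $\bar n$ calls:*

*(a) with probability at least $1-\delta$, the chain is regular and every answer has error at most $\Delta(\mu)+\xi/\eta$;*

*(b) the output is successful with probability at most $\delta+12\,\mathbb EW/m$, where $W$ is the total effort.*

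*Proof.* **The rule.** Links are *opened* in increasing order. Let $c$ be the first link that is not open at the start of a call. We keep a set $I\subset\Omega$ of vectors inspected for this link, initially empty. A secret is *exposed* if its link is open, or if it belongs to link $c$ and lies in $I$. Otherwise it is *hidden*. Ties below are broken in a fixed order.

Consider a call with center $(\zeta_j^a,\zeta_j^b)_j$ and effort $\mu$. Unless all links are open, we first treat link $c$.

- If $|I|+\lceil2d\mu\rceil>d$, we open it.
- Otherwise we add to $I$ the $\lceil2d\mu\rceil$ vectors $\omega\in\Omega\setminus I$ with the largest $\langle\zeta_c^b,\omega\rangle$. We open the link if now $v_c\in I$.

For each link $j$ that is still not open, consider the axes that carry none of its exposed secrets. Let $H_j$ consist of the $S$ such axes on which $\zeta_j^b$ is largest in absolute value. Let $B_j'$ be the convex hull of the exposed decoy generators and the vectors $\pm De_t$, $t\in H_j$.

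The proximal problem separates over the links. We answer as follows.

- On open links, we return the exact solution.
- On link $c$, if it is not open, we minimize the proximal objective over $P\times B_c'$, computing $\phi_c$ from the exposed decoys only.
- On links $j>c$, we return the projection of $(\zeta_j^a,\zeta_j^b)$ onto $P\times B_j'$.

If link $c$ was opened, the next call starts with link $c+1$ and $I=\emptyset$.

**Exceptional events.** All queries and answers are functions of the coins of the algorithm and of the exposed data. Given these, the hidden secrets are independent and uniform on $\Omega\setminus I$ for link $c$, and on $\Omega$ for later links. These sets have at least $d$ elements. We exclude four events.

- (E1) The chain is not regular. This has probability at most $m(M+1)^2/d$.
- (E2) At some call, a hidden secret of some link $j$ lies on an axis of $H_j$. This has probability at most $2\bar nm(M+1)S/d$.
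- (E3) Some returned block $a_j$ with $j>c$ satisfies $\langle a_j,v_{j-1}\rangle>\theta r$, or the output is successful while link $m-1$ is not open. Each block concerned is determined while the corresponding key is hidden. A point $a\in P$ satisfies $\langle a,\omega\rangle>\theta r$ for at most $1/\theta$ vectors $\omega\in\Omega$. So this event has probability at most $(\bar nm+1)/(\theta d)$.
- (E4) Some enlargement of $I$ with effort $\mu>0$ exposes fewer than $\mu M/2$ new decoys.

To bound (E4), fix a link, the coins and the secrets of the other links. List $\Omega$ in the order of inspection for this link, and complete the list in a fixed order. The ranks of the secrets in this list determine the outcomes of the inspections, hence the list, hence the secrets. The map from secrets to ranks is therefore a bijection. So the ranks are independent and uniform on $\{1,\dots,2d\}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function of $M$ independent samples deviates from the true one by more than $t$, in the uniform norm, with probability at most $2e^{-2Mt^2}$. If the deviation is at most $\mu_0/4$, every interval of at least $2d\mu$ ranks with $\mu\ge\mu_0$ contains at least $\mu M/2$ decoys. Thus (E4) has probability at most $2me^{-M\mu_0^2/8}$.

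Choose $M$ so that this is at most $\delta/2$. Then choose $S\ge mD^2/(2\xi)$. Finally choose $d\ge\max\{1/\mu_0,\ S+M+1\}$ so large that (E1)–(E3) have total probability at most $\delta/2$.

**Proof of (a).** Assume that none of the four events occurs. Then $B'_j\subset B_j$, and the value of $\phi_c$ used on $B_c'$ is correct. Let $(a^*,b^*)$ be the exact solution on a link $j$ that is not open. Write $b^*$ as a convex combination of generators.

We use the following *transfer*. From a convex combination $b$, remove the part $b^-$ carried by some set of axes. Spread its weight $\kappa$ evenly over $n'$ generators of norm $D$ that lie on $n'$ other axes. Since $\|b-b^-\|_1\le(1-\kappa)D$, the result $b'$ satisfies

$$\|b'\|^2\le\|b-b^-\|^2+\big(2\kappa(1-\kappa)+\kappa^2\big)\frac{D^2}{n'}\le\|b\|^2-\|b^-\|^2+\frac{D^2}{n'}.\tag{11}$$

*Case 1: $j>c$, or $j=c$ and $\mu=0$.* Transfer everything outside the axes of $B_j'$ to the generators $\pm De_t$, $t\in H_j$, with signs matching those of $\zeta_j^b$. By the choice of $H_j$, the inner product with $\zeta_j^b$ does not decrease. We obtain $b'\in B_j'$ with

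$$\|b'-\zeta_j^b\|^2\le\|b^*-\zeta_j^b\|^2-\|b^-\|^2+D^2/S .$$

If $j>c$, the returned point has $h_j=0$, since (E3) does not occur. It is at least as close to the center as $(a^*,b')$. Its error is thus at most $D^2/(2\eta S)$.

If $j=c$, the transfer lowers $\phi_c$ by $\nu=\phi_c(b^-)\in[0,1]$, and $\|b^-\|^2\ge\nu^2r^2/2$. The error is at most

$$\lambda\nu-\frac{\nu^2r^2}{4\eta}+\frac{D^2}{2\eta S}\le\Delta(0)+\frac{D^2}{2\eta S}.$$

*Case 2: $j=c$ and $0<\mu<1$.* At least $d$ vectors of $\Omega$ have a nonnegative inner product with $\zeta_c^b$, and $|I|\le d$. So the inner product of each newly inspected vector with $\zeta_c^b$ is nonnegative. It is also at least that of every hidden secret of the link.

Transfer the weight of the hidden generators, including the key, to the newly exposed decoys. Since $D\ge r$, the inner product with $\zeta_c^b$ does not decrease. The value of $\phi_c$ is unchanged. By (11), the squared norm grows by at most $2D^2/(\mu M)=2r^2/\mu$. Then transfer the neutral generators as in Case 1. The error is at most $\Delta(\mu)+D^2/(2\eta S)$.

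If $\mu=1$, link $c$ is opened and contributes no error. Summing over the links proves (a).

**Proof of (b).** For $\mu>0$ we have $\lceil2d\mu\rceil\le3d\mu$. An inspection therefore finds the key with conditional probability at most $3\mu$. A link opened because $I$ would become too large has received a total effort above $1/3$. The expected number of open links is thus at most $6\,\mathbb EW$.

Outside (E3), success requires at least $m-1\ge m/2$ open links. Markov's inequality gives (b). ∎

### Proof of the lower bounds in Propositions 1–4

We bound the worst-case expected numbers of inner iterations and of gradients separately. This suffices, since the larger of two costs is at least half their sum.

**Reduction to a choice of efforts.** Consider a $\rho$-accurate algorithm whose expected number of inner iterations is always at most $N$. Abort it before this number exceeds $4N$. It then makes at most $\bar n=\lfloor4N\rfloor$ calls. By Markov's inequality, on every instance it returns a point with $f-f^*\le4\rho$ with probability at least $1/2$.

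Take the direct sum of $Z$ independent chains, with $x_0=0$, lengths $m_i\in[2,K/36]$, and

$$r_i^2=\frac{R^2}{2Zm_i},\qquad\lambda=\frac{80\rho}Z,\qquad\tau_i:=\frac{r_i^2}\lambda=\frac{K^2}{160Lm_i}.$$

Suppose that the chains are regular. By Lemma 1, there is a minimizer of norm $R$, and each unsuccessful chain contributes at least $20\rho/Z$ to $f$. A point with $f\le4\rho$ is therefore successful on at least $4Z/5$ chains. This remains true if $\lambda$ is replaced by $\infty$.

Suppose that, for some $\Lambda>0$, every call can be given efforts $\mu_1,\dots,\mu_Z$ such that

$$\sum_i\Delta_i(\mu_i)\le\frac{\epsilon(\eta,l)}2\qquad\text{and}\qquad\sum_i\frac{\mu_i}{m_i}\le\frac l\Lambda .\tag{12}$$

We claim that

$$N\ge Z\Lambda/120.\tag{13}$$

Fix a small $\delta>0$, and raise all nonzero efforts to at least $\mu_0=\delta/(\bar n+1)$. This adds at most $\delta$ to the total effort of each chain and does not increase $\Delta_i$. Take $\xi=\epsilon(1/L,\bar n+1)/(2LZ)$. Since $\beta\ge-1$, every call made satisfies $Z\xi/\eta\le\epsilon(\eta,l)/2$.

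Apply Lemma 2 to each chain, regarding the other chains as part of the algorithm. With probability at least $1-Z\delta$, all chains are regular and all answers obey (3). On that event, the run coincides with the run against a true solver, namely the one that replaces any inadmissible answer by the exact solution.

Counting successful chains in expectation, we obtain

$$\frac{4Z}5\Big(\frac12-Z\delta\Big)\le7Z\delta+\frac{48N}\Lambda .$$

Letting $\delta\to0$ proves (13).

**One chain.** Let $Z=1$. For a call with tolerance $\epsilon=\epsilon(\eta,l)$, put $t=\eta/\tau$ and $\sigma=\epsilon/(2\lambda)$. Choose

$$\mu=0\ \text{ if }\sigma\ge\min(1,t),\qquad\mu=\min\{1,\ 1/(t\sigma)\}\ \text{ otherwise}.$$

The first condition of (12) holds. The second holds with $\Lambda=m$, because $\mu\le1\le l$. Taking $m=\lfloor K/36\rfloor$ already gives $N\gtrsim K$.

Let $Q=A(L\tau)^\beta/(2\lambda)$, so that $l^\alpha=Qt^\beta/\sigma$. Suppose that $\mu>0$. If $\beta\ge0$, then $\sigma<\min(1,t)\le t^\beta$. If $\beta<0$, then

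$$t^\beta/\sigma=(t\sigma)^\beta\sigma^{-1-\beta}\ge\mu^{|\beta|}.$$

In both cases,

$$l^\alpha\ge Q\,\mu^{\max(0,-\beta)}.\tag{14}$$

Put $\bar\alpha=\max(\alpha,-\beta)$. Since $l\ge1\ge\mu$, (14) implies $l/\mu\ge Q^{1/\bar\alpha}$. So (13) applies with $\Lambda=mQ^{1/\bar\alpha}$.

For $m=\lfloor K/36\rfloor$ we have $L\tau\asymp K$, and hence $N\gtrsim K(AK^\beta/\rho)^{1/\bar\alpha}$. This gives the first two cases of (4). For $m=2$ we have $L\tau\asymp K^2$, which gives the fourth case.

**The critical case $\beta=\alpha$.** Take $Z=\lfloor\log_2(K/36)\rfloor$ and $m_i=2^i$ for $1\le i\le Z$. Let $c_0=(1-2^{-\beta})/2$. Choose $\mu_i=0$ if $\lambda(\eta/\tau_i)^\beta\le c_0\epsilon$, and $\mu_i=1$ otherwise.

We have $\Delta_i(0)\le\lambda(\eta/\tau_i)^\beta$, and these bounds form a geometric sequence of ratio $2^\beta$. The first condition of (12) follows.

If $\mu_i=1$, then $l^\alpha>c_0A(L\tau_i)^\alpha/\lambda$. This reads $1/m_i<l/(2\Lambda)$, with

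$$\Lambda=(c_0A/\lambda)^{1/\alpha}K^2/320 .$$

The $m_i$ are distinct powers of $2$, so the second condition of (12) holds too. By (13),

$$N\gtrsim K^2(A/\rho)^{1/\alpha}Z^{1+1/\alpha},$$

which is the third case of (4).

**Constraints.** Take one chain with $\lambda=\infty$ and $m=\lfloor K/36\rfloor$. Choose $\mu=\min\{1,\ 2r^2/(\eta\epsilon)\}$, so that the first condition of (12) holds. Since $\eta\epsilon=A/(Ll^\alpha)$, (14) holds with $\beta=-1$ and

$$Q=\frac{A}{2Lr^2}\asymp\frac{AK}{LR^2}.$$

As above, $N\gtrsim K(1+Q^{1/\bar\alpha})$.

**Fixed step.** A fixed-step algorithm is also a free-step algorithm for $\beta=1$. The lower bound for that case applies to it.

**Linear rate.** Let $\Gamma=\ln(1/(1-\gamma))$. Use one chain with $m=\lfloor K/36\rfloor$ and the same efforts as above. Inequality (14) holds with $e^{\Gamma l}$ in place of $l^\alpha$. Thus $e^{\Gamma l}\ge Q\mu$, where $Q\gtrsim AK/(LR^2)$.

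If $\mu>0$, then either $\mu\le Q^{-1/2}$ or $l\ge\ln Q/(2\Gamma)$. Hence

$$l/\mu\ge\min\{\sqrt Q,\ \ln Q/(2\Gamma)\}.$$

For large $K$, (13) gives $N\gtrsim K\ln K/\Gamma$.

**Gradient evaluations.** The order $K$ is classical. We include a proof that covers randomized algorithms with unrestricted queries. Take $m=\lfloor K/36\rfloor$, $r^2=R^2/(2m)$, $x_0=0$ and random keys as above. Let

$$C_j=\{(a,b)\in P^2:\langle a,v_{j-1}\rangle-\langle b,v_j\rangle\le2\theta r\},\qquad g(x)=\frac L2\sum_{j=1}^m\operatorname{dist}\big((a_j,b_j),C_j\big)^2 .$$

Let $h$ be the indicator of the set $\{a_j=b_{j-1},\ b_j\in P\text{ for all }j\}$, with an exact solver. Then $\nabla g$ is $L$-Lipschitz, $h$ does not depend on the keys, and $f^*=0$ is attained at a point of norm $R$.

Answer the $t$-th gradient query with $C_j$ replaced by $P^2$ for all $j>t$. That query is then independent of $v_t,\dots,v_m$. Except with probability $O(m/(\theta d))$, the projection of each of its blocks $j>t$ onto $P^2$ lies in $C_j$, and the answer is correct.

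A feasible output produced after fewer than $m$ queries satisfies $\langle b_m,v_m\rangle\le\theta r$, except with probability at most $1/(\theta d)$. For such an output, telescoping gives

$$\sum_j\operatorname{dist}\big((a_j,b_j),C_j\big)\ge\frac{r\,(1-(2m+1)\theta)}{\sqrt2}\ge\frac r{2\sqrt2}.$$

Hence $g\ge Lr^2/(16m)>4\rho$. For large $d$, a $\rho$-accurate algorithm must therefore evaluate at least $m$ gradients with probability at least $1/2$. This instance belongs to all three scenarios. ∎
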